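# THE OPTIMAL WORST-CASE RATE OF THE HSS-LIKE ITERATION FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HSS-like (Uzawa-HSS) iteration combines one HSS sweep with shift $\alpha$ and one multiplier update with a Hermitian positive definite matrix $Q$. We ask how fast it can be made. Let the constraint matrix $B$ have full row rank, and let the Hermitian and skew-Hermitian parts of the (1,1) block satisfy $\mu I\preceq H\preceq\kappa\mu I$ and $\|S\|\le\sigma\mu$ with $\mu>0$. We give explicit $\alpha$ and $Q$ for which the spectral radius is at most $1-c/(\kappa^{1/2}+\kappa^{1/4}\sigma)$, with an absolute constant $c>0$. In the worst case, this order cannot be improved by parameters that depend on $S$ only through $\sigma$. For $\sigma\le\sqrt\kappa$ it cannot be improved by any choice of $\alpha$ and $Q$. The iteration retains the worst-case rate $1-\Theta(\kappa^{-1/2})$ of the HSS method if and only if $\sigma=O(\kappa^{1/4})$.

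*Mathematics subject classification:* 65F10, 65F50.

*Key words:* Saddle point problem, HSS-like splitting, Uzawa-HSS method, Convergence rate, Optimal parameters.

## 1. Introduction

We study the saddle point system

$$\mathcal A\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}A&B^*\\-B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

in which $B\in\mathbb C^{m\times n}$ has rank $m$. The matrices $H=(A+A^*)/2$ and $S=(A-A^*)/2$ are assumed to satisfy

$$\mu I\preceq H\preceq\kappa\mu I,\qquad\|S\|\le\sigma\mu,\tag{1.2}$$

with $\mu>0$, $\kappa\ge1$ and $\sigma\ge0$. Applications and solution methods are surveyed in [4].

In [1], Bai, Golub and Ng introduced the HSS method for systems with the matrix $A$. It corresponds to the splitting $A=M_\alpha-N_\alpha$, where

$$M_\alpha=\frac1{2\alpha}(\alpha I+H)(\alpha I+S),\qquad N_\alpha=\frac1{2\alpha}(\alpha I-H)(\alpha I-S).$$

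For $\alpha=\mu\sqrt\kappa$ its spectral radius is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, however large $S$ may be. Liu, Chen and Song [10] applied this splitting to (1.1) through the HSS-like iteration

$$x_{k+1}=x_k+M_\alpha^{-1}(f-Ax_k-B^*y_k),\qquad y_{k+1}=y_k+Q^{-1}(Bx_{k+1}+g),\tag{1.3}$$

where $\alpha>0$ and $Q$ is Hermitian positive definite. Yang and Wu [13] proposed the same scheme as the Uzawa-HSS method; see [12] for singular systems and [8] for a related method. The convergence criterion in [10] involves the unknown eigenvectors of the iteration matrix and gives no rate. All spectral radii reported there exceed $0.97$, and the authors turn to Krylov acceleration.

Rates are known for neighbouring methods. For Hermitian $A$, inexact Uzawa methods and their parameters were studied in [2, 3, 9]. For nonsymmetric $A$, Bramble, Pasciak and Vassilev [5] treated inner preconditioners that are spectrally equivalent to $H$ or approximate $A$ accurately. A single HSS sweep need not have either property. Chen and Greif [7] recently obtained GMRES estimates for nonsymmetric saddle point systems. We know of no earlier determination of the best rate of (1.3).

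In this paper, we ask whether $\alpha$ and $Q$ can be chosen so that (1.3) inherits the rate of the HSS method, and what the best rate is otherwise. The answer is governed by

$$\Gamma=\big(\kappa+\sqrt\kappa\,\sigma^2\big)^{1/2}\asymp\kappa^{1/2}+\kappa^{1/4}\sigma .$$

In Section 2 we show that

$$\alpha=10\mu\Gamma,\qquad Q=\Gamma\,B(H+\sigma^2\mu I)^{-1}B^*\tag{1.4}$$

give a spectral radius of at most $1-1/(1010\Gamma)$. In Section 3 we prove the worst-case lower bound $1-100/\Gamma$. It holds for all $\kappa$ and $\sigma$ if the parameters are chosen before $S$. For $\sigma\le\sqrt\kappa$ it holds even if they are tuned to the whole problem. Section 4 shows that the shift in $Q$ cannot be omitted. We have not optimized the numerical constants.

## 2. Convergence Rate of the HSS-like Iteration Method

The iteration matrix of (1.3) is $\mathcal T_\alpha=\mathcal M_\alpha^{-1}\mathcal N_\alpha$, where

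$$\mathcal M_\alpha=\begin{bmatrix}M_\alpha&0\\-B&Q\end{bmatrix},\qquad\mathcal N_\alpha=\begin{bmatrix}N_\alpha&-B^*\\0&Q\end{bmatrix}.$$

Replacing $(A,\alpha,Q)$ by $(A/\mu,\alpha/\mu,\mu Q)$ changes $\mathcal T_\alpha$ by a similarity, so we take $\mu=1$ throughout. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_C=(x^*Cx)^{1/2}$. Put

$$W=\alpha I+\alpha^{-1}HS,\quad R=H+\sigma^2I,\quad\Sigma=BR^{-1}B^*,\quad E=B^*Q^{-1}B,\quad\tau=\sqrt{1+\sigma^2}.$$

Then $M_\alpha=(W+A)/2$ and $N_\alpha=(W-A)/2$. Moreover,

$$\tau^2I\preceq R\preceq\Gamma^2I,\qquad\sqrt\kappa\,\tau^2\le\Gamma^2 .$$

In this section we assume that, for some $0<\theta_1\le\theta_2$,

$$\theta_1Q\preceq\Sigma\preceq\theta_2Q,\qquad\alpha\ge10\Gamma,\qquad\theta_2\Gamma^2\le\alpha/10.\tag{2.1}$$

We set $L=\max\{\alpha,1/\theta_1\}$ and $t_0=(1+1/(50L))^{1/2}$. Since $Q^{-1}\Sigma$ and $R^{-1}E$ have the same nonzero eigenvalues, (2.1) implies

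$$E\preceq\theta_2R,\qquad\max\{\|E\|,\sqrt\kappa,\sigma\}\le\alpha/10,\qquad t_0<1.001.\tag{2.2}$$

We begin with two lemmas.

**Lemma 2.1.** *Let $t\in\mathbb C$, and let $u,v$ satisfy $Bu=(1-t)Qv$. Denote*

$$p=\frac{1+t}2,\qquad q=\frac{1-t}2,\qquad\eta=\frac{1-|t|^2}4,$$

$$w=pu+\frac q\alpha Su,\qquad r=tB^*v,\qquad d=(M_\alpha-tN_\alpha)u+r.$$

*Then*

$$q\alpha u+pSu+Hw+r=d,\qquad2qr=tEu,\tag{2.3}$$

$$u^*r=2t\bar q\,\|v\|_Q^2,\qquad\operatorname{Re}(\bar p\,u^*r)=2\eta\,(\operatorname{Re}t)\,\|v\|_Q^2,\tag{2.4}$$

$$\|w\|_H^2+\eta\big(\alpha\|u\|^2+\alpha^{-1}\|Su\|^2\big)=\operatorname{Re}\big(w^*(d-r)\big),\tag{2.5}$$

$$\operatorname{Re}(\bar p\,u^*Hw)+\eta\alpha\|u\|^2=\operatorname{Re}\big(\bar p\,u^*(d-r)\big).\tag{2.6}$$

*Proof.* We have $M_\alpha-tN_\alpha=qW+pA$ and $Bu=2qQv$. This gives (2.3) and the first part of (2.4). The second part follows from $2t\bar p\bar q=(t-|t|^2\bar t)/2$. For (2.5) and (2.6), multiply the first equation in (2.3) by $w^*$ and by $\bar pu^*$, respectively. Then take real parts, using $\operatorname{Re}(\bar pq)=\eta$ and $\operatorname{Re}(u^*Su)=0$. □

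**Lemma 2.2.** *Assume (2.1). If $|t|\le t_0$ in Lemma 2.1, then $\|u\|\le1000\|d\|$.*

*Proof.* Suppose instead that $\|u\|=1$ and $\|d\|<0.001$. Write $\omega=\|w\|_H$. We have

$$|t|,|p|,|q|\le1.001,\qquad\|w\|\le1.2,\qquad\eta\ge-\frac1{200L}.$$

Hence (2.5) gives

$$\omega^2\le0.01-\operatorname{Re}(w^*r).\tag{2.7}$$

By the definition of $w$,

$$\|w-pu\|_H\le\delta:=|q|\sqrt\kappa\,\sigma/\alpha.\tag{2.8}$$

*Case 1: $\operatorname{Re}t\le0$.* Here $|q|\ge1/2$ and $|t|\le2|q|$. By (2.2) and (2.3),

$$\|r\|\le\alpha/10,\qquad|w^*r|\le\theta_2\|u\|_R\|w\|_R .$$

From (2.8) we get $|p|\,\|u\|_R\le\omega+\delta+|p|\sigma\le\omega+1.2\sigma$. Also $\|u\|_R\le\Gamma$ and $\|w\|_R\le\omega+\sigma|p|+|q|\sigma^2/\alpha$. Thus

$$\|u\|_R\|w\|_R\le\Gamma\omega+\sigma(\omega+1.2\sigma)+0.2\sigma^2\le2\Gamma\omega+1.4\sigma^2 .$$

Insert this in (2.7) and multiply by $\kappa/\alpha^2$. By (2.1), the number $Y=\sqrt\kappa\,\omega/\alpha$ satisfies

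$$Y^2\le0.0001+0.2Y+0.014,$$

so $Y<0.26$. Since $\|Hw\|\le\sqrt\kappa\,\omega$, taking norms in (2.3) yields

$$|q|\le0.101+0.26+0.1+0.001<\tfrac12,$$

a contradiction.

*Case 2: $\operatorname{Re}t>0$.* Now $|p|>1/2$ and $|q|<|p|$, so (2.8) gives $\|u\|_H\le2\omega+\sigma/10$. We first show that

$$\operatorname{Re}(\bar p\,u^*r)\ge-0.051(1+\omega^2).\tag{2.9}$$

This is clear from (2.4) if $\eta\ge0$, so let $|t|>1$. If $|q|\alpha\le\tau$, then (2.3), $R\succeq\tau^2I$ and $R\succeq H$ give $\|r\|_{R^{-1}}\le2.01+\omega$. Therefore

$$\theta_1\|v\|_Q^2\le v^*\Sigma v\le\|r\|_{R^{-1}}^2\le(2.01+\omega)^2 .$$

If $|q|\alpha>\tau$, then (2.3) and (2.4) give

$$\begin{aligned}2|q|\,\|v\|_Q^2\le|u^*r|&\le|q|\alpha+1.001\sigma+\omega(2\omega+\sigma/10)+0.001\\&\le|q|\alpha\,(2.01+\omega/10+2\omega^2).\end{aligned}$$

In both situations $\|v\|_Q^2\le L(2.01+\omega)^2\le5.05L(1+\omega^2)$, and (2.9) follows from (2.4).

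Next we bound $\omega$. We have $w^*r=\bar p\,u^*r+\alpha^{-1}\bar q(Su)^*r$. The last term has modulus

$$\frac{|t|}{2\alpha}|(Su)^*Eu|\le0.051\sigma .$$

Hence (2.7) and (2.9) give $0.949\,\omega^2\le0.061+0.051\sigma\le0.087\tau^2$, and so

$$\omega\le\tau/3.\tag{2.10}$$

Finally, let $a=u^*Hu\ge1$. By (2.6) and (2.9),

$$\operatorname{Re}(\bar p\,u^*Hw)\le0.058+0.051\omega^2 .$$

Expanding the square of the norm in (2.8), we obtain

$$\delta^2\ge\omega^2+|p|^2a-2\operatorname{Re}(\bar p\,u^*Hw)\ge\frac a4-0.116\ge\frac a9 .$$

In particular $q\ne0$ and $\sigma\ne0$. Since $\alpha^2\ge100\sqrt\kappa\,\tau^2$, it follows that

$$|q|\alpha=\frac{\delta\alpha^2}{\sqrt\kappa\,\sigma}\ge33\sqrt a\,\tau .$$

Multiply (2.3) by $u^*$ and compare the term $q\alpha$ with the others. By (2.10),

$$|p\,u^*Su|+|u^*Hw|+|u^*d|\le2\sqrt a\,\tau\le0.07|q|\alpha .$$

Since $u^*Eu\le\theta_2a\tau^2\le9\theta_2\delta^2\tau^2$ and $\kappa\sigma^2\tau^2\le\Gamma^4$, we also have

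$$|u^*r|=\frac{|t|}{2|q|}u^*Eu\le5|q|\frac{\theta_2\Gamma^4}{\alpha^2}\le0.005|q|\alpha .$$

Thus $|q|\alpha\le0.075|q|\alpha$, which is impossible. □

**Theorem 2.1.** *Let (1.2) hold with $\mu=1$, let $B$ have full row rank, and let $\alpha,Q$ satisfy (2.1). Then*

$$\rho(\mathcal T_\alpha)\le1-\frac1{101L},\qquad L=\max\{\alpha,1/\theta_1\}.$$

*In the norm $\|(x,y)\|_*=\|x\|+\|y\|_Q$, the errors $\mathbf e_k$ of (1.3) satisfy*

$$\|\mathbf e_k\|_*\le CL^5\Big(1-\frac1{101L}\Big)^k\|\mathbf e_0\|_*,\tag{2.11}$$

*where $C$ is an absolute constant.*

*Proof.* Suppose that $(u,v)$ is an eigenvector of $\mathcal T_\alpha$ with eigenvalue $\lambda$, where $|\lambda|\ge1/t_0$. Lemma 2.2 applies with $t=1/\lambda$ and $d=0$. It gives $u=0$, whence $B^*v=0$ and $v=0$. This is impossible, so

$$\rho(\mathcal T_\alpha)<1/t_0\le1-1/(101L).$$

For (2.11) we may assume $f=0$ and $g=0$, so that $\mathbf e_0=(x_0,y_0)$. For $|t|=t_0$ put

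$$(\hat u,v)=\sum_{k\ge0}t^k\mathbf e_{k+1}=(\mathcal M_\alpha-t\mathcal N_\alpha)^{-1}\mathcal N_\alpha\mathbf e_0,\qquad u_0=R^{-1}B^*\Sigma^{-1}Qy_0 .$$

Then $Bu_0=Qy_0$ and $\|u_0\|^2\le\|u_0\|_R^2\le L\|y_0\|_Q^2$. The vector $u=\hat u+u_0$ satisfies $Bu=(1-t)Qv$, and the corresponding $d$ is

$$d=N_\alpha x_0-B^*y_0+(M_\alpha-tN_\alpha)u_0 .$$

By (2.2), $\|M_\alpha\|,\|N_\alpha\|\le\alpha^2/10$ and $\|B^*y_0\|\le\sqrt\alpha\,\|y_0\|_Q$. Hence $\|d\|\le2L^{5/2}\|\mathbf e_0\|_*$. Lemma 2.2 gives $\|u\|\le1000\|d\|$, and

$$\|v\|_Q\le L^{1/2}\|B^*v\|\le L^{1/2}\big(\|d\|+L^2\|u\|\big).$$

So $\|(\hat u,v)\|_*\le CL^5\|\mathbf e_0\|_*$ on the circle $|t|=t_0$. Cauchy's estimate for the coefficients of the series proves (2.11). □

**Corollary 2.1.** *Let $\widehat\Sigma$ be Hermitian with $\chi^{-1}\widehat\Sigma\preceq\Sigma\preceq\widehat\Sigma$, where $\chi\ge1$. For $\alpha=10\Gamma\sqrt\chi$ and $Q=\Gamma\chi^{-1/2}\widehat\Sigma$,*

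$$\rho(\mathcal T_\alpha)\le1-\frac1{1010\,\Gamma\sqrt\chi}.$$

*Proof.* Take $\theta_1=1/(\Gamma\sqrt\chi)$ and $\theta_2=\sqrt\chi/\Gamma$ in Theorem 2.1. □

The choice (1.4) is the case $\chi=1$. By (2.11), it reduces the error by a factor $\varepsilon\in(0,1)$ in $O(\Gamma\log(2\Gamma/\varepsilon))$ steps, independently of $n$ and $m$.

**Remark 2.1.** Shifted Schur complements such as $\Sigma$ are familiar from the time-dependent Stokes problem, where they are approximated by the preconditioner of Cahouet and Chabard [6]. Schur complement approximations that account for a zero-order skew-symmetric term appear in [11].

**Remark 2.2.** The analysis in [10] tests the eigenvalue equation with $u$ alone. Imposing its criterion on all vectors $u$ is too restrictive for our purpose. For example, take

$$H=\operatorname{diag}(1,\kappa),\qquad S=\begin{bmatrix}0&\sigma\\-\sigma&0\end{bmatrix},\qquad u=(1,1)^T/\sqrt2.$$

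The criterion then requires $\alpha^2>\sigma(\kappa-1)/2$. At $\sigma=\kappa^{1/4}$ this forces $\alpha\gtrsim\kappa^{5/8}$, whereas $\Gamma\asymp\kappa^{1/2}$. The additional test (2.5) removes this loss.

## 3. Sharpness of the Convergence Rate

One constraint suffices for the lower bounds, so let $m=1$ and $B=b^*$. Then $Q$ is a scalar. Define

$$D(z)=\det(A+zW),\qquad Z(z)=b^*\operatorname{adj}(A+zW)\,b,$$

$$F(z)=2QzD(z)+(1-z^2)Z(z).$$

The coefficients of $z^j$ in these polynomials are denoted by $D_j$, $Z_j$ and $F_j$.

**Lemma 3.1.** *Let $\rho=\rho(\mathcal T_\alpha)<1$. Let $\lambda_1,\dots,\lambda_{n+1}$ be the eigenvalues of $\mathcal T_\alpha$, and put $\xi_j=(1+\lambda_j)/(1-\lambda_j)$. Then $F_0\ne0$ and*

$$F(z)=F_0\prod_{j=1}^{n+1}(1+\xi_jz),\qquad\Big|\frac{F_1}{F_0}\Big|\le\frac{2(n+1)}{1-\rho}.$$

*The polynomial $F$ has no zero on the imaginary axis. If $A$, $b$ and $Q$ are real, then $F_j/F_0>0$ for $0\le j\le n+1$.*

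*Proof.* The matrix

$$(1+z)\mathcal M_\alpha-(1-z)\mathcal N_\alpha=\begin{bmatrix}A+zW&(1-z)b\\-(1+z)b^*&2zQ\end{bmatrix}\tag{3.1}$$

has determinant $F(z)$. The same determinant equals $\det\mathcal M_\alpha\prod_j\big(1-\lambda_j+z(1+\lambda_j)\big)$, which gives the factorization. We have $\operatorname{Re}\xi_j>0$ and $|\xi_j|\le2/(1-\rho)$. This excludes imaginary zeros and bounds $F_1/F_0=\sum_j\xi_j$. For real data, pairing conjugate factors writes $F/F_0$ as a product of polynomials with positive coefficients. □

We also use a simple observation, valid for any $m$. Suppose that $A$ has a $1\times1$ direct summand $\gamma>0$ and that the corresponding column of $B$ vanishes. Then $(\alpha-\gamma)/(\alpha+\gamma)$ is an eigenvalue of $\mathcal T_\alpha$, so

$$1-\rho(\mathcal T_\alpha)\le2\min\{\gamma/\alpha,\ \alpha/\gamma\}.\tag{3.2}$$

**Lemma 3.2.** *Let $n=m=1$, $A=1+i\sigma$ and $B=1$. For all $\alpha,Q>0$,*

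$$1-\rho(\mathcal T_\alpha)\le\frac{2Q}{1+Q^2\tau^2}\le\frac1\tau .$$

*Proof.* We may assume $\rho=\rho(\mathcal T_\alpha)<1$. Lemma 3.1 gives $\xi_1+\xi_2=2Q(1+i\sigma)$. Also,

$$\frac{2\operatorname{Re}\xi_j}{1+|\xi_j|^2}=\frac{1-|\lambda_j|^2}{1+|\lambda_j|^2}\ge1-\rho .$$

Therefore $4Q\ge(1-\rho)(2+|\xi_1|^2+|\xi_2|^2)\ge2(1-\rho)(1+Q^2\tau^2)$. □

In the next two proofs we use the identity $A+zW=(H+\alpha zI)+(I+zH/\alpha)S$ and the abbreviations

$$\ell=1+\alpha z,\qquad\tilde\ell=1+z/\alpha,\qquad h=\kappa+\alpha z,\qquad\tilde h=1+\kappa z/\alpha .$$

**Theorem 3.1.** *Let $0\le\sigma\le\sqrt\kappa$, $s=\sigma/\sqrt2$ and $\beta=s/\sqrt\kappa$. The real problem*

$$A=\begin{bmatrix}1&s&0\\-s&1&s\\0&-s&\kappa\end{bmatrix}\oplus\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},\qquad B=(0,\ \beta,\ -1,\ 0,\ 0)$$

*satisfies (1.2) with $\mu=1$. For every $\alpha>0$ and every $Q>0$, it has $\rho(\mathcal T_\alpha)\ge1-100/\Gamma$.*

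*Proof.* We have $\|S\|=\sqrt2\,s=\sigma$, so (1.2) holds. Suppose that $1-\rho(\mathcal T_\alpha)>100/\Gamma$. Applying (3.2) to the last two coordinates gives

$$50\kappa/\Gamma<\alpha<\Gamma/50 .$$

Thus $2500\kappa<\Gamma^2=\kappa+2s^2\sqrt\kappa\le2\kappa^{3/2}$. Put $P=\beta s(\kappa-1)=s^2\sqr t{}\kappa\,(1-1/\kappa)$, that is, $P=s^2(\kappa-1)/\sqrt\kappa$. It follows that

$$\sqrt\kappa>1250,\qquad s>1,\qquad P>0.49\Gamma^2,\qquad\alpha>\frac{25\Gamma}{\sqrt\kappa}>1,\qquad\frac{s^2}\alpha<\frac\Gamma{50}.$$

Now discard the last two coordinates, which cannot increase the spectral radius. For the remaining problem,

$$A+zW=\begin{bmatrix}\ell&s\tilde\ell&0\\-s\tilde\ell&\ell&s\tilde\ell\\0&-s\tilde h&h\end{bmatrix},$$

and hence

$$D=h(\ell^2+s^2\tilde\ell^2)+s^2\ell\tilde\ell\tilde h,\qquad Z=\beta^2\ell h+\ell^2+s^2\tilde\ell^2-\beta s\,\ell(\tilde h-\tilde\ell).$$

The last term of $Z$ equals $-P\ell z/\alpha$. Reading off coefficients and using $2s^2\le\kappa$, we find

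$$Z_0=1+2s^2,\qquad Z_1\ge-\frac P\alpha,\qquad Z_2=(1+\beta^2)\alpha^2+\frac{s^2}{\alpha^2}-P,\qquad D_0\ge\kappa s^2,$$

$$0<D_1=\alpha(2\kappa+1+2s^2)+\frac{s^2(3\kappa+1)}\alpha\le4\kappa\Big(\alpha+\frac{s^2}\alpha\Big)<0.16\,\kappa\Gamma .$$

By Lemma 3.1, $F_2=2QD_1+Z_2-Z_0$ is positive. Therefore

$$2QD_1>P-2\alpha^2>0.48\Gamma^2,$$

and so $2Q>3\Gamma/\kappa$. Since $P/\alpha\le s^2\sqrt\kappa\le\Gamma s^2$, this gives

$$F_1=2QD_0+Z_1>3\Gamma s^2-\Gamma s^2=2\Gamma s^2 .$$

As $F_0=Z_0<3s^2$, we obtain $F_1/F_0>2\Gamma/3$. But Lemma 3.1 with $n=3$ gives $F_1/F_0<0.08\Gamma$, a contradiction. □

The proof shows the conflict behind the term $\kappa^{1/4}\sigma$. A large $\alpha$ slows down the HSS sweep. For a smaller $\alpha$, the product $HS$ makes $Z_2$ negative. Convergence then forces $Q$ to be so large that the multiplier update is slow.

**Theorem 3.2.** *Let $\sigma\ge\sqrt\kappa$, $H=\operatorname{diag}(1,1,\kappa)$ and $B=b^*=(0,1,1)$. For every $\alpha>0$ and $Q>0$, there is a skew-Hermitian matrix $S$ with $\|S\|\le\sigma$ such that $\rho(\mathcal T_\alpha)\ge1-100/\Gamma$.*

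*Proof.* Put $\Lambda=\kappa^{1/4}\sigma$, so that $\Gamma\le\sqrt2\,\Lambda$. If the assertion fails, there are $\alpha$ and $Q$ such that $1-\rho(\mathcal T_\alpha)>70/\Lambda$ for every admissible $S$.

First take $S=s(e_1b^*-be_1^*)$, where $e_1=(1,0,0)^T$ and $s\in\{0,\sigma/\sqrt2\}$. Then $\|S\|=\sqrt2\,s$, and

$$D=\ell^2h+s^2\tilde\ell(\tilde\ell h+\ell\tilde h),\qquad Z=\ell(\ell+h).$$

For $s=0$, (3.2) gives $\alpha<\Lambda/35$, and Lemma 3.1 gives $F_4=2\alpha^2(\alpha Q-1)>0$. For $s=\sigma/\sqrt2$ we have $F_1/F_0\ge Q\sigma^2$, so the same lemma gives $Q\sigma^2<8\Lambda/70$. Hence

$$\alpha<\Lambda/35,\qquad\alpha Q>1,\qquad Q\sigma^2<\Lambda/8.\tag{3.3}$$

Together these inequalities imply $\sqrt\kappa>280$.

We now construct an admissible $S$ for which $F$ has an imaginary zero. Set

$$z=\frac{i\sigma}{2\alpha},\qquad J=|z|\kappa^{1/4},\qquad\zeta=2z^2(\alpha Q-1)-\frac{z\sqrt\kappa}\alpha .$$

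By (3.3), $J>17$ and

$$|\zeta|\le|z|\Big(\sigma\big(Q-\alpha^{-1}\big)+\alpha^{-1}\sqrt\kappa\Big)\le|z|\sigma Q<J/8 .$$

Define $w_2,w_3$ by

$$w_2+w_3=\zeta,\qquad w_2+\kappa w_3=\sqrt\kappa .$$

Then $w_3=(\sqrt\kappa-\zeta)/(\kappa-1)$, which gives $\sqrt\kappa\,|w_3|\le0.06J$ and $|w_2|\le0.13J$. We can therefore choose a real $w_1\ge0.98J$ such that $w=(w_1,w_2,w_3)^T$ satisfies $\|w\|_H=J$. Put

$$\psi=Hw+\alpha zb,\qquad u=w+\frac z\alpha\psi,\qquad\varphi=-\alpha zw-\psi .$$

Since $z$ is imaginary,

$$\operatorname{Re}(w^*\psi)=J^2+\operatorname{Re}(\alpha z\bar\zeta)=J^2-|z|^2\sqrt\kappa=0,$$

and consequently

$$\operatorname{Re}(u^*\varphi)=-(1+|z|^2)\operatorname{Re}(w^*\psi)=0 .$$

The first component of $u$ is $(1+z/\alpha)w_1$, so $\|u\|\ge0.98J$. On the other hand,

$$\|\varphi\|\le\frac\sigma2J+\big(J+0.06\sqrt\kappa\,J\big)+\frac\sigma{\sqrt2}\le0.61\sigma J\le\sigma\|u\| .$$

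The first component of $\varphi$ is nonzero, and $u^*(-i\varphi)$ is real. Hence some Householder reflection $U$, or $U=I$, maps $u/\|u\|$ to $-i\varphi/\|\varphi\|$. The matrix

$$S=i\,\frac{\|\varphi\|}{\|u\|}\,U$$

is skew-Hermitian, has norm at most $\sigma$, and satisfies $Su=\varphi$. For this $S$,

$$(A+zW)u=H\Big(u+\frac z\alpha\varphi\Big)+\alpha zu+\varphi=(1-z^2)(Hw-\psi)=-(1-z^2)\alpha zb .$$

Furthermore,

$$b^*u=\zeta+\frac{z\sqrt\kappa}\alpha+2z^2=2z^2\alpha Q .$$

So the matrix (3.1) annihilates the nonzero vector $(u,(1+z)\alpha z)$. Thus $F(z)=0$, contrary to Lemma 3.1. □

To summarize these results, define

$$\rho_{\rm opt}=\sup_{H,S,B}\ \inf_{\alpha,Q}\rho(\mathcal T_\alpha),\qquad\rho_{\rm rob}=\sup_{H,B}\ \inf_{\alpha,Q}\ \sup_S\rho(\mathcal T_\alpha).$$

The suprema range over all complex problems, of all sizes, that satisfy (1.2) and have $B$ of full row rank. The infima range over $\alpha>0$ and Hermitian positive definite $Q$. In $\rho_{\rm opt}$ the parameters may depend on all the data. In $\rho_{\rm rob}$ they are chosen before $S$, as is the shift $\mu\sqrt\kappa$ in the HSS method.

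**Theorem 3.3.** *For all $\kappa\ge1$ and $\sigma\ge0$,*

$$\frac1{1010\,\Gamma}\le1-\rho_{\rm rob}\le\frac{100}\Gamma .$$

*The same bounds hold for $1-\rho_{\rm opt}$ when $\sigma\le\sqrt\kappa$. When $\sigma>\sqrt\kappa$,*

$$\frac1{1010\,\Gamma}\le1-\rho_{\rm opt}\le\min\{100\kappa^{-3/4},\ \sigma^{-1}\}.\tag{3.4}$$

*On any set of pairs $(\kappa,\sigma)$, each of $\sqrt\kappa\,(1-\rho_{\rm opt})$ and $\sqrt\kappa\,(1-\rho_{\rm rob})$ is bounded away from zero if and only if $\sigma\kappa^{-1/4}$ is bounded.*

*Proof.* Clearly $\rho_{\rm opt}\le\rho_{\rm rob}$. The lower bounds follow from Corollary 2.1, and the upper bounds $100/\Gamma$ from Theorems 3.1 and 3.2. For the upper bound in (3.4), use Lemma 3.2 and Theorem 3.1, the latter with $\sigma$ replaced by $\sqrt\kappa$.

If $\sigma\kappa^{-1/4}$ is bounded, then $\Gamma=O(\sqrt\kappa)$, so both quantities are bounded away from zero. Conversely, if either is at least $c>0$, then $1-\rho_{\rm opt}\ge c/\sqrt\kappa$. For $\sigma\le\sqrt\kappa$ this gives $\kappa^{1/4}\sigma\le\Gamma\le100\sqrt\kappa/c$. For $\sigma>\sqrt\kappa$, (3.4) gives $\kappa^{1/4}\le100/c$, and hence $\sigma\le\sqrt\kappa/c\le100\kappa^{1/4}/c^2$. □

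## 4. Comparison with Standard Choices

A customary model for a Hermitian $Q$ is the unshifted Schur complement $BH^{-1}B^*$; see, for example, [5]. No scaling of this matrix attains the optimal order in general.

**Proposition 4.1.** *Let $A=\operatorname{diag}(1+i\sigma,\kappa,1)$ and $B=[\,I_2\ \ 0\,]$. For all $\alpha,\nu>0$, the choice $Q=\nu BH^{-1}B^*$ gives*

$$1-\rho(\mathcal T_\alpha)\le\Big(\frac8{\kappa(1+\sigma^2)}\Big)^{1/2}.$$

*Proof.* Assume $\rho=\rho(\mathcal T_\alpha)<1$. Since $Q=\operatorname{diag}(\nu,\nu/\kappa)$, the iteration splits into three parts. For the first, Lemma 3.2 gives $1-\rho\le2/(\nu\tau^2)$. For the second, Lemma 3.1 gives $F_2=2\nu\alpha/\kappa-1>0$. For the third, (3.2) gives $1-\rho\le2/\alpha$. Hence

$$(1-\rho)^2\le\frac4{\nu\alpha\tau^2}<\frac8{\kappa\tau^2}.\qquad\square$$

For $\sigma\ge\kappa^{1/4}$, omitting the shift therefore costs a factor of order at least $\kappa^{1/4}$ in the worst case. At $\sigma=\kappa^{1/4}$, the asymptotic number of steps per digit rises from $O(\kappa^{1/2})$ to $\Omega(\kappa^{3/4})$.

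We may also compare (1.3) with the exact Uzawa method, in which $M_\alpha$ is replaced by $A$. For $A=1+i\sigma$, $B=1$ and any $Q>0$, its spectral radius is

$$\Big|1-\frac1{Q(1+i\sigma)}\Big|\ge\frac\sigma\tau\ge1-\frac1{1+\sigma^2}.$$

Thus, when $\sigma\gg\kappa^{1/4}$, one HSS sweep with the parameters (1.4) gives a better worst-case rate per outer step than an exact solve with any Hermitian positive definite $Q$. When $\sigma=O(\kappa^{1/4})$, it gives the same order of convergence as the HSS method for $A$ alone.

For a discretization with mesh size $\Delta x$ and $\kappa=O(\Delta x^{-2})$, the choice (1.4) needs asymptotically $O(\Delta x^{-1}+\sigma\Delta x^{-1/2})$ steps per digit. This estimate is most useful when $S$ comes from a zero-order term, such as a Coriolis force, because $\sigma$ can then be taken independent of the mesh.

Our lower bounds concern the worst case of the stationary iteration. They do not apply to GMRES preconditioned by $\mathcal M_\alpha$. We have also not determined the order of $1-\rho_{\rm opt}$ for $\sigma>\sqrt\kappa$, where the two sides of (3.4) differ by a factor $O(\kappa^{1/4})$.
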